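# Shortfall risk minimization in discrete time: a short proof of the existence theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main theorem of Frikha's paper on shortfall risk minimization. The market is frictionless, has finitely many assets and trading dates, is free of arbitrage and has non-degenerate price increments. The theorem says that the conditional expected loss of a hedged claim satisfies the Bellman recursion and is minimized by a jointly measurable feedback strategy. We assume only that the loss function is non-negative, non-decreasing, left-continuous and unbounded above. Each step of the induction consists of one subsequence extraction and one use of Fatou's lemma. No martingale measure, measurable selection theorem, quantitative no-arbitrage condition or a priori bound on strategies is needed.

**Keywords:** shortfall risk, absence of arbitrage, dynamic programming, feedback strategy, random subsequence.

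## 1 Introduction

In an incomplete market, a contingent claim usually cannot be replicated, and a hedger has to decide how to weigh the loss that remains. One may minimize the expectation of a loss function [2], or the shortfall risk measure built from that function [3]. Frikha [5] studied the second problem in discrete time and reduced it to the first. His main result, Theorem 2.5 of [5], solves the first problem by dynamic programming in a non-Markovian market. Its proof rests on a coercivity property. That property is derived from a martingale measure with bounded density and from the quantitative no-arbitrage condition of [12]. A measurable selection theorem then supplies the strategy.

Other routes to such results are known. Following Evstigneev [1], Pennanen and Perkkiö [8] treat convex problems, and Pennanen, Perkkiö and Rásonyi [9] non-convex ones. They use conditional expectations of normal integrands, recession or horizon functions, and measurable selection. Jamneshan, Kupper and Zapata-García [6] replace selection by conditional compactness, which must then be verified. For convex losses, Komlós' theorem gives a quick argument, as in [11, Theorem 4.1]. It presupposes the fundamental theorem of asset pricing and the closedness of the attainable cone, and it produces an optimizer at time zero rather than a feedback rule.

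The closest works are those of Rásonyi and Stettner [12] and of Rásonyi [10]. The latter, on utilities that are bounded above, contains the shortest direct argument we know. It starts from the quantitative no-arbitrage condition and bounds the relevant positions a priori. It then proves separately that the value function diverges at infinity, that it can be evaluated at a random capital, that it is continuous, and that the optimum is attained [10, Lemmas 2.2–2.5]. This takes three subsequence extractions and a measurable selector. A jointly measurable feedback is not part of its conclusion. One is constructed in [12, Section 4], for concave utilities, by a longer argument.

Our contribution is a proof in which these tasks become a single one. We do not bound the positions. We map nearly optimal positions into the unit ball and extract one convergent subsequence, for all capitals at once, *including the capital $+\infty$*. Fatou's lemma then gives one inequality. At finite capitals it identifies the value function and shows that the limit is an optimal feedback. At the capital $+\infty$ it is the growth condition needed to continue the induction.

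The ingredients have precedents. Building the value function from rational capitals comes from [12], and its one-sided form from [10]. Extracting a subsequence that depends measurably on the capital also appears in [12]. The subsequence lemma, and the normalization that turns an unbounded sequence of positions into an arbitrage, are taken from Kabanov and Stricker [7]. What we claim is the shorter argument. Convexity and integrability turn out to be unnecessary, in line with the non-convex results of [9, 10].

Section 2 describes the model, solves the one-period problem, and states the theorem with its consequence for shortfall risk. The backward induction is in the Appendix. Numbered references to [5] follow its HAL version.

## 2 Existence of optimal hedging strategies

### 2.1 The model

Let $(\Omega,\mathcal F,(\mathcal F_t)_{0\le t\le N},\mathbb P)$ be a filtered probability space with $\mathcal F_0=\{\emptyset,\Omega\}$ and $\mathcal F_N=\mathcal F$. Discounted prices form an adapted $\mathbb R^d$-valued process $S$, and $\Delta S_t=S_t-S_{t-1}$. We write $\Theta_t$ for the set of $\mathcal F_t$-measurable $\mathbb R^d$-valued random variables. A strategy is an element $\theta=(\theta_1,\dots,\theta_N)$ of $\mathcal A=\Theta_0\times\dots\times\Theta_{N-1}$, and its gain is
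$$V_t^\theta=\sum_{s=1}^t\theta_s\cdot\Delta S_s,\qquad V_0^\theta=0 .$$
The claim $H$ is any real random variable. We make three assumptions.

* **(NA)** If $\theta\in\mathcal A$ and $V_N^\theta\ge0$ a.s., then $V_N^\theta=0$ a.s.
* **(ND)** For $0\le t<N$, the conditional law of $\Delta S_{t+1}$ given $\mathcal F_t$ a.s. gives no mass to any affine hyperplane.
* **(L)** The loss function $l:\mathbb R\to\mathbb R_+$ is non-decreasing and left-continuous, and $l(x)\to+\infty$ as $x\to+\infty$.

Conditions (NA) and (ND) are those of [5]. The loss functions of [5] are finite and convex, hence continuous, and so they satisfy (L).

Conditional expectations of $[0,\infty]$-valued variables may be infinite. Besides their basic properties and the conditional Fatou lemma, we use only the existence of the essential infimum [4, Appendix A.5]: *every non-empty family of $[0,\infty]$-valued random variables has a countable subfamily whose pointwise infimum is a.s. below each member of the family.*

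### 2.2 From shortfall risk to expected loss

Fix $x_0\in\mathbb R$. With $\inf\emptyset=+\infty$, the shortfall risk of a position $X$ is
$$\rho(X)=\inf\{\xi\in\mathbb R:\ \mathbb E[l(-X-\xi)]\le l(x_0)\}.$$
The aim is to minimize $\rho(H-V_N^\theta)$ over $\mathcal A$. As in [5], we first minimize the expected loss at a fixed level $\xi$, and then adjust the level:
$$g(\xi)=\inf_{\theta\in\mathcal A}\mathbb E\big[l(-H+V_N^\theta-\xi)\big],\qquad \xi^*=\inf\{\xi\in\mathbb R:\ g(\xi)\le l(x_0)\}.$$
By these definitions,
$$\rho(H-V_N^\theta)\ge\xi^*\quad\text{for all }\theta\in\mathcal A. \tag{1}$$
Equality holds if $\xi^*$ is finite, $g(\xi^*)\le l(x_0)$, and $\theta$ attains $g(\xi^*)$.

### 2.3 Minimizing expected loss by backward induction

The Bellman functions of [5] are defined by $\varphi_N(\xi,\theta_1,\dots,\theta_N)=l(-H+V_N^\theta-\xi)$ and, for $t<N$,
$$\varphi_t(\xi,\theta_1,\dots,\theta_t)=\operatorname*{ess\,inf}_{\theta_{t+1}\in\Theta_t}\mathbb E\big[\varphi_{t+1}(\xi,\theta_1,\dots,\theta_{t+1})\,\big|\,\mathcal F_t\big]. \tag{2}$$

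The market assumptions are used only through the following observation.

**Lemma 2.1.** *Assume (NA) and (ND), and let $0\le t<N$. If $e\in\Theta_t$ and $e\cdot\Delta S_{t+1}\le0$ a.s., then $e=0$ a.s.*

*Proof.* Apply (NA) to the strategy that holds $-e$ during $(t,t+1]$ and nothing otherwise. It gives $e\cdot\Delta S_{t+1}=0$ a.s. For almost every $\omega$, the conditional law of $\Delta S_{t+1}$ is therefore carried by $\{y:e(\omega)\cdot y=0\}$. By (ND) this set is not a hyperplane, so $e(\omega)=0$. $\square$

Next comes the measurable Bolzano–Weierstrass lemma of [7].

**Lemma 2.2.** *Let $(w_n)_{n\ge1}$ be measurable maps from a measurable space into the closed unit ball of $\mathbb R^d$. There are measurable integer-valued maps $1\le n_1<n_2<\cdots$ such that $w_{n_k}$ converges at every point.*

*Proof.* For $d=1$, put $n_0=0$ and
$$n_k=\min\Big\{n>n_{k-1}:\ \big|w_n-\liminf_m w_m\big|<1/k\Big\}.$$
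For general $d$, do this for each coordinate in turn, each time starting from the previous subsequence. $\square$

Put $I=(-\infty,+\infty]$. Let $\mathcal U_t$ be the set of $\mathcal B(I)\otimes\mathcal F_t$-measurable maps $u:I\times\Omega\to[0,\infty]$ such that

* for each $\omega$, $u(\cdot,\omega)$ is non-decreasing and left-continuous on $I$, also at $+\infty$;
* $u(+\infty,\cdot)=+\infty$ a.s.

The first property implies that
$$x_k\to x\text{ in }I\quad\Longrightarrow\quad \liminf_k u(x_k,\omega)\ge u(x,\omega). \tag{3}$$
For a map $f$ on $I\times\Omega$ and a random variable $X$, we write $f(X)$ for $\omega\mapsto f(X(\omega),\omega)$.

**Proposition 2.3.** *Assume (NA) and (ND). Let $0\le t<N$ and $u\in\mathcal U_{t+1}$. There exist $v\in\mathcal U_t$ and a $\mathcal B(I)\otimes\mathcal F_t$-measurable map $a:I\times\Omega\to\mathbb R^d$ such that, for every $\mathcal F_t$-measurable $X:\Omega\to I$ and every $\eta\in\Theta_t$,*
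$$\mathbb E\big[u(X+a(X)\cdot\Delta S_{t+1})\,\big|\,\mathcal F_t\big]=v(X)\le\mathbb E\big[u(X+\eta\cdot\Delta S_{t+1})\,\big|\,\mathcal F_t\big]\quad\text{a.s.} \tag{4}$$

*Proof.* Write $Y=\Delta S_{t+1}$ and $J(X,\eta)=\mathbb E[u(X+\eta\cdot Y)\,|\,\mathcal F_t]$. The map $J$ is local: on an event of $\mathcal F_t$ where $X\le X'$ and $\eta=\eta'$, we have $J(X,\eta)\le J(X',\eta')$ a.s.

*Step 1: the function $v$.* For $q\in\mathbb Q$, let $m_q=\operatorname*{ess\,inf}_{\eta\in\Theta_t}J(q,\eta)$, written as $\inf_jJ(q,\eta^j)$ for a sequence $(\eta^j)$ depending on $q$. For $n\ge1$, choose at each $\omega$ the first $j$ with $J(q,\eta^j)\le m_q+1/n$. By locality, this gives $\eta_{q,n}\in\Theta_t$ such that
$$J(q,\eta_{q,n})\le m_q+1/n\quad\text{a.s.}$$
Define
$$v(x)=\sup_{q\in\mathbb Q,\ q<x}m_q,\qquad x\in I .$$
Then $v$ is $\mathcal B(I)\otimes\mathcal F_t$-measurable, non-decreasing and left-continuous. On $\{q<X\}$ we have $m_q\le J(q,\eta)\le J(X,\eta)$ a.s. Taking the supremum over $q$ gives $v(X)\le J(X,\eta)$ a.s., which is the inequality in (4).

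*Step 2: the feedback $a$.* Let $r_n(x)$ be the largest element of $\frac1n\mathbb Z$ that is $<x$ and $\le n$. Then $r_n(x)\to x$ for every $x\in I$. Put
$$b_n(x,\omega)=\eta_{r_n(x),\,n}(\omega),\qquad w_n=\frac{b_n}{1+|b_n|}.$$
These maps are jointly measurable, since $r_n$ is Borel and takes countably many values. Lemma 2.2, applied on $(I\times\Omega,\mathcal B(I)\otimes\mathcal F_t)$, gives measurable indices $n_k\ge k$ and a measurable map $w$ with $w_{n_k}\to w$ everywhere. Set
$$a=\frac{w}{1-|w|}\ \text{ on }\{|w|<1\},\qquad a=0\ \text{ on }\{|w|=1\}.$$

*Step 3: optimality.* Fix $X$, and evaluate these objects at $x=X(\omega)$:
$$\nu_k=n_k(X),\qquad X_k=r_{\nu_k}(X),\qquad \eta_k=b_{\nu_k}(X),\qquad W=w(X).$$
All four are $\mathcal F_t$-measurable. Moreover $X_k\to X$ and $\eta_k/(1+|\eta_k|)\to W$ everywhere. On each of the countably many events $\{\nu_k=n,\ X_k=q\}$ we have $\eta_k=\eta_{q,n}$, $q<X$ and $n\ge k$. Hence $J(X_k,\eta_k)\le v(X)+1/k$ a.s., and Fatou's lemma yields
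$$\mathbb E[Z\,|\,\mathcal F_t]\le v(X)\quad\text{a.s.},\qquad\text{where } Z=\liminf_k u(X_k+\eta_k\cdot Y). \tag{5}$$
By (3), we can bound $Z$ from below in two cases.

* On $\{|W|<1\}$ we have $\eta_k\to a(X)$, so $Z\ge u(X+a(X)\cdot Y)$.
* On $\{|W|=1,\ W\cdot Y>0\}$ we have $|\eta_k|\to\infty$ and $\eta_k\cdot Y\to+\infty$. Since $X_k\to X>-\infty$, we get $Z=+\infty$ a.s.

Let $A=\{v(X)<\infty\}\in\mathcal F_t$. By (5), $Z<\infty$ a.s. on $A$. The second case then shows that $e=W\mathbf 1_{A\cap\{|W|=1\}}$ satisfies $e\cdot Y\le0$ a.s. Lemma 2.1 gives $e=0$ a.s., that is, $|W|<1$ a.s. on $A$. The first case and (5) now give
$$J(X,a(X))\le v(X)\quad\text{a.s.}$$
on $A$, and this is trivial outside $A$. Together with Step 1, it proves (4).

Finally, the equality in (4) for $X\equiv+\infty$ reads $v(+\infty)=\mathbb E[u(+\infty)\,|\,\mathcal F_t]=+\infty$ a.s. Thus $v\in\mathcal U_t$. $\square$

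Iterating the proposition gives the main theorem. The induction is written out in the Appendix.

**Theorem 2.4.** *Assume (NA), (ND) and (L). There are $\mathcal B(\mathbb R)\otimes\mathcal F_s$-measurable maps $a_{s+1}:\mathbb R\times\Omega\to\mathbb R^d$, $0\le s<N$, with the following property. Given $0\le t<N$, $\xi\in\mathbb R$ and $(\theta_1,\dots,\theta_t)\in\Theta_0\times\dots\times\Theta_{t-1}$, define $\theta^*\in\mathcal A$ by*
$$\theta_s^*=\theta_s\quad(1\le s\le t),\qquad \theta^*_{s+1}=a_{s+1}\big(V_s^{\theta^*}-\xi\big)\quad(t\le s<N).$$
*Then, almost surely and with values in $[0,\infty]$,*
$$
\begin{aligned}
\varphi_t(\xi,\theta_1,\dots,\theta_t)
&=\mathbb E\Big[l\Big(-H+V_t^\theta+\sum_{s=t+1}^N\theta_s^*\cdot\Delta S_s-\xi\Big)\,\Big|\,\mathcal F_t\Big]\\
&=\operatorname*{ess\,inf}_{(\theta_{t+1},\dots,\theta_N)\in\Theta_t\times\dots\times\Theta_{N-1}}\mathbb E\big[l(-H+V_N^\theta-\xi)\,\big|\,\mathcal F_t\big].
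\end{aligned} \tag{6}
$$
*In particular, $\theta^*_{t+1}(\omega)=\theta^*_{t+1}(\xi,V_t^\theta(\omega),\omega)$, where the map $\theta^*_{t+1}(\xi,x,\omega):=a_{t+1}(x-\xi,\omega)$ is $\mathcal B(\mathbb R)\otimes\mathcal B(\mathbb R)\otimes\mathcal F_t$-measurable.*

This contains [5, Theorem 2.5], where the term $V_t^\theta$ in the first line of (6) is misprinted with a minus sign. The feedback representation holds here for every $\xi$, rather than for almost every $\xi$. We have not used convexity of $l$. Nor have we used Assumption 2.1 of [5], which says that $g(\xi)<\infty$ for all $\xi$.

**Corollary 2.5.** *Assume (NA), (ND) and (L). Then $\xi^*>-\infty$, and $\inf_{\theta\in\mathcal A}\rho(H-V_N^\theta)$ is attained and equals $\xi^*$. If $g$ is finite at some point and $\lim_{x\to-\infty}l(x)<l(x_0)$, then $\xi^*<+\infty$.*

*Proof.* By (6) at $t=0$ and (8) in the Appendix, $g(\xi)$ is attained and equals $u_0(-\xi)$ for some $u_0\in\mathcal U_0$. So $g$ is non-increasing and right-continuous, and tends to $+\infty$ as $\xi\to-\infty$. The set $\{g\le l(x_0)\}$ is therefore either empty or equal to $[\xi^*,+\infty)$ with $\xi^*$ finite. In the first case every strategy has risk $+\infty$. In the second, a strategy attaining $g(\xi^*)$ gives equality in (1). For the last assertion, fix a strategy with finite expected loss at some level, let $\xi\to+\infty$, and use dominated convergence. $\square$

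**Remark 2.6.** Condition (ND) can be dropped from Proposition 2.3, and so from Theorem 2.4, by the classical projection of positions (compare [12, Proposition 4.6]). Take a symmetric positive semidefinite version of $C=\mathbb E[YY^\top/(1+|Y|^2)\,|\,\mathcal F_t]$. The orthogonal projection onto its range, $\Pi=\lim_{j\to\infty}C(C+j^{-1}\mathrm{Id})^{-1}$, is $\mathcal F_t$-measurable. For $e\in\Theta_t$,
$$e^\top Ce=\mathbb E\big[(e\cdot Y)^2/(1+|Y|^2)\,\big|\,\mathcal F_t\big],$$
so $e\cdot Y=0$ a.s. if and only if $\Pi e=0$ a.s. We may thus replace $\eta_{q,n}$ by $\Pi\eta_{q,n}$ in Step 1 without changing $J(q,\eta_{q,n})$. The vector $e$ of Step 3 then satisfies $e=\Pi e$. Condition (NA) gives $e\cdot Y=0$ a.s., and hence $e=0$ a.s.

## 3 Appendix: proof of Theorem 2.4

Put $u_N(x)=l(x-H)$ for real $x$, and $u_N(+\infty)=+\infty$. By (L), $u_N\in\mathcal U_N$. For $s=N-1,\dots,0$, apply Proposition 2.3 to $u_{s+1}$, and call the resulting pair $(u_s,a_{s+1})$. For any $\xi\in\mathbb R$ and $\theta\in\mathcal A$, relation (4) with $X=V_s^\theta-\xi$ gives
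$$u_s(V_s^\theta-\xi)\le\mathbb E\big[u_{s+1}(V_{s+1}^\theta-\xi)\,\big|\,\mathcal F_s\big]\quad\text{a.s.},\quad\text{with equality if }\theta_{s+1}=a_{s+1}(V_s^\theta-\xi). \tag{7}$$

*Step 1: the Bellman functions.* For every $t$,
$$\varphi_t(\xi,\theta_1,\dots,\theta_t)=u_t(V_t^\theta-\xi)\quad\text{a.s.} \tag{8}$$
This is the definition when $t=N$. If it holds at $t+1$, then (7) shows that the essential infimum in (2) is attained and equals $u_t(V_t^\theta-\xi)$.

*Step 2: the optimal strategy.* Joint measurability of the maps $a_{s+1}$ shows, inductively, that $\theta^*_{s+1}\in\Theta_s$. Iterate (7) over $s=t,\dots,N-1$ using the tower property. For every continuation $(\theta_{t+1},\dots,\theta_N)$ we obtain
$$u_t(V_t^\theta-\xi)\le\mathbb E\big[l(-H+V_N^\theta-\xi)\,\big|\,\mathcal F_t\big]\quad\text{a.s.},$$
with equality for $(\theta^*_{t+1},\dots,\theta^*_N)$. Together with (8), this proves (6). The last assertion of the theorem holds because $(\xi,x)\mapsto x-\xi$ is Borel. $\square$
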